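\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{natbib}
\usepackage{amssymb,amsmath,amsthm}

\def\bR{\mathbb R}
\def\bP{\mathbb P}
\def\bE{\mathbb E}
\def\PP{\mathbf P}
\def\EE{\mathbf E}
\def\cF{\mathcal F}
\def\cG{\mathcal G}
\def\cH{\mathcal H}
\def\cN{\mathcal N}
\def\cR{\mathcal R}
\def\eps{\varepsilon}
\def\wt{\widetilde}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{\LARGE\bf Sharp Limits to the Stability of Optimal Order Execution in the Almgren--Chriss Framework}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For linear temporary impact, \cite{Schied} solved the optimal execution problem with the risk criterion of \cite{GS} in closed form, and argued that the solution should be stable under misspecification of the price. We determine how far this stability extends. Let the temporary impact cost have a Lipschitz derivative whose slope has infimum $a>0$ and supremum $b<\infty$. We prove that the optimal trading rate is a Lipschitz function of the price in $L^p(dt\otimes\bP)$, uniformly over square-integrable semimartingale models, if and only if $|1-2/p|<\sqrt{a/b}$. For the minimization of expected costs we find the Lipschitz constant up to a factor of two. We also show that a bounded price error then causes an error in the trading rate whose worst-case tail is exponential if $a=b$ and Pareto with index $2/(1-\sqrt{a/b})$ if $a<b$. When $a<b$ and the risk term is present, this index is also the critical exponent among martingales, and adding a constant to the price suffices to reach it. The proofs rest on a connection between the fuel constraint and Burkholder's theory of martingale transforms.
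\end{abstract}

\section{Introduction}

An execution strategy is computed from a model of the price, and that model is never exactly right. \cite{Schied} gave two reasons why this should matter little in the Almgren--Chriss framework. The strategy of \cite{GS} is optimal for every square-integrable martingale. Moreover, the optimal strategy for a general semimartingale involves the drift only in integrated form, which suggests that errors in the drift average out. Both observations come from explicit formulas for linear impact with known coefficients. His Remark~2 leaves open what happens when impact is nonlinear or uncertain, or when buying is prohibited.

In this paper we find the exact range in which the stability survives. We compare the optimal trading rates for two price processes in the norm of $L^p(dt\otimes\bP)$. For $p=2$, a Lipschitz estimate follows at once from strong convexity. Larger values of $p$ tell us whether a small error in the model can produce rare episodes of very fast trading. Suppose that the slope of the marginal impact cost has infimum $a>0$ and supremum $b<\infty$. Our main result, Theorem~\ref{SemiThm}, says that a Lipschitz estimate holds across all square-integrable semimartingale models precisely when
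\begin{equation}\label{RangeEq}
\Big|1-\frac2p\Big|<\sqrt{\frac ab}.
\end{equation}
No other feature of the cost function affects this range. For linear impact it is $1<p<\infty$. If the slope varies by a factor of four, it shrinks to $4/3<p<4$.

The upper threshold persists for martingale prices. For linear impact, the Gatheral--Schied rate is a Lipschitz function of the price path in every $L^p$, including $L^\infty$. Theorem~\ref{MartThm} shows that, when the risk term is present, every nonlinear cost in our class loses this property exactly at the upper endpoint of \eqref{RangeEq}. It is enough to shift the price by a constant.

The interval \eqref{RangeEq} is familiar from another subject. With $K=\sqrt{b/a}$ it reads $2K/(K+1)<p<2K/(K-1)$, which is the critical interval for planar elliptic equations with measurable coefficients; see \cite{Astala}, \cite{LN} and \cite{AIS}, and for its sharpness \cite{Faraco} and \cite{AFS}. We use none of these theorems, but we borrow two ideas from that area. Our upper bounds use a separately concave function and an integration method that go back to \cite{Burkholder84,Burkholder91}; see also \cite{Osekowski}. The distribution behind our lower bounds is the continuous laminate in \citet[Lemma~9]{BSV}. The new steps are to show that the fuel constraint obeys Burkholder's inequalities, and to realize the extremal distribution by optimal strategies for an arbitrary given cost function, with martingale prices when the risk term is present.

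Section~\ref{BackgroundSec} describes the model and states our two problems. Section~\ref{ResultsSec} contains the results, first for martingales and then for semimartingales. Section~\ref{HeuristicSec} explains how the critical exponent can be guessed. The proofs are in Section~\ref{ProofsSec}.

\section{Background and problem formulation}\label{BackgroundSec}

A trader sells $X>0$ shares during $[0,T]$ at rate $v_t$, so that the position is $x_t=X-\int_0^tv_s\,ds$. In the model of \cite{AC}, trades take place at the price $S_t-\eta v_t+\gamma(x_t-X)$, where $S$ is the unaffected price, $\eta>0$ and $\gamma\ge0$. Temporary impact thus costs $\eta v_t^2$ per unit of time. We replace this cost by $f(v_t)$, where $f\in C^1(\bR)$ satisfies
\begin{equation}\label{abEq}
0<a:=\inf_{v\ne v'}\frac{f'(v)-f'(v')}{v-v'}\ \le\ b:=\sup_{v\ne v'}\frac{f'(v)-f'(v')}{v-v'}<\infty .
\end{equation}
Linear impact corresponds to $a=b=2\eta$. A simple nonlinear example adds a surcharge above a threshold speed:
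\begin{equation}\label{TwoSlopeEq}
f(v)=\eta v^2+\eta'\big((v-\bar v)^+\big)^2,\qquad \eta,\eta'>0,\quad 0<\bar v<X/T.
\end{equation}
Up to an additive constant, the criterion studied in \cite{Schied} becomes
\begin{equation}\label{CostEq}
J_S(v)=\bE\Big[\int_0^T\Big(f(v_t)-S_tv_t+\lambda x_t(S_t+\gamma x_t)\Big)\,dt\Big].
\end{equation}
The risk weight $\lambda\ge0$ is called $\wt\lambda$ there. For $\lambda=0$ we are minimizing expected costs.

We work on filtered probability spaces that satisfy the usual conditions and have trivial $\cF_0$. A \emph{price} is a c\`adl\`ag semimartingale with $\bE[\sup_{t\le T}S_t^2]<\infty$. We write $\PP$ for the probability measure $T^{-1}dt\otimes\bP$ on $[0,T]\times\Omega$, $\EE$ for its expectation, and $\|\cdot\|_p$ for the norm of $L^p(\PP)$. The $\PP$-measure of a set is thus the expected fraction of the trading period spent in it. Let $\cH$ be the space of progressive processes in $L^2(\PP)$. A rate $v\in\cH$ is \emph{admissible} if $x_T=0$. The admissible minimizer of \eqref{CostEq} is denoted by $v^S$.

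Let $L_p\in[0,\infty]$ be the smallest constant such that
\begin{equation}\label{LipEq}
\|v^S-v^{S'}\|_p\le L_p\,\|S-S'\|_p
\end{equation}
for every filtered probability space and every two prices $S,S'$ on it. Let $L_p^{\rm m}$ be the corresponding constant when $S$ and $S'$ are martingales. Here $f,T,X,\lambda,\gamma$ are fixed. If $S$ and $S'$ have the same martingale part, then $S-S'$ is the error in the integrated drift.

For $f(v)=\eta v^2$, $\gamma=0$ and a martingale $S$, Theorem~1 of \cite{Schied} gives
\[
v^S_t=\frac XT+\frac{\lambda}{4\eta}\Big((T-t)S_t-\int_0^tS_s\,ds\Big).
\]
His formula for $\gamma>0$ has the same structure, with other bounded deterministic weights. Hence $L^{\rm m}_p<\infty$ for all $1\le p\le\infty$ when impact is linear.

\begin{description}
\item[First problem:] For which $p$ does $L_p^{\rm m}$ remain finite when impact is nonlinear?
\item[Second problem:] For which $p$ is $L_p$ finite, and how large is it?
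\end{description}

The linear theory has been extended in several directions since 2012. Explicit solutions for general targets and signals are given by \cite{BSVoss}, \cite{LehalleNeuman} and \cite{DG}, and \cite{NutzVoss} obtain convergence rates for quadratic tracking problems. Stochastic liquidity is treated by \cite{AJK} and \cite{GHS}. For nonlinear impact, \cite{GR} develop existence and duality, and \cite{AbiJaber} solve propagator models under a monotonicity condition. With transient impact the dependence on the drift is much more singular, as shown by \cite{LorenzSchied}. We know of no earlier result that identifies the range of $p$ in \eqref{LipEq}.

\section{Main results}\label{ResultsSec}

Assumption \eqref{abEq} is in force unless stated otherwise. We write
\[
\kappa=\sqrt{a/b},\qquad \theta=|1-2/p|,\qquad p_+=\frac2{1-\kappa}\in(2,\infty],\qquad\mu=2\lambda\gamma .
\]
We begin with the usual first-order condition.

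\begin{proposition}\label{FOCProp}
For every price $S$, the functional \eqref{CostEq} has a unique admissible minimizer. An admissible rate $v$ is this minimizer if and only if
\begin{equation}\label{FOCEq}
f'(v_t)-S_t+\int_0^t(\lambda S_s+\mu x_s)\,ds
\end{equation}
coincides $\PP$-a.e.\ with a martingale on $[0,T)$.
\end{proposition}

Our first theorem solves the first problem for $p>1$.

\begin{theorem}\label{MartThm}
Let $a<b$, $\lambda>0$, $\gamma\ge0$ and $1<p\le\infty$. Then $L_p^{\rm m}<\infty$ if and only if $p<p_+$. For $p\ge p_+$ there are bounded martingales $S^n$ and constants $h_n>0$ such that
\[
\frac{\|v^{S^n+h_n}-v^{S^n}\|_p}{h_n}\longrightarrow\infty .
\]
If $\gamma=0$ and $f$ is given by \eqref{TwoSlopeEq}, the $S^n$ can be chosen strictly positive.
\end{theorem}

The same exponent limits the robustness of the Gatheral--Schied strategy with respect to the impact coefficient.

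\begin{corollary}\label{LiquidityCor}
Let $\lambda\gamma=0$ and let $S$ be a martingale price. Let $v^{\rm GS}$ be the optimal rate for a constant coefficient $\bar\eta>0$. Let $v^*$ be the optimal rate when the true cost is $\eta_tv_t^2$, where $(\eta_t)$ is progressive with values in $[\eta_-,\eta_+]$ and $0<\eta_-<\eta_+<\infty$. If $\theta<\sqrt{\eta_-/\eta_+}$, then
\[
\|v^*-v^{\rm GS}\|_p\le\frac{\|(\eta_\cdot-\bar\eta)v^{\rm GS}\|_p}{\eta_--\theta\sqrt{\eta_-\eta_+}}.
\]
On the other hand, suppose that $\lambda=0$ and that $\eta_t$ drops from $\eta_+$ to $\eta_-$ at a uniformly distributed time, which generates the filtration. Then $v^{\rm GS}$ is constant, but $\|v^*\|_p=\infty$ for every $p\ge2/(1-\sqrt{\eta_-/\eta_+})$.
\end{corollary}

We now turn to general prices. Besides $L_p$, we consider the worst-case distribution of the response to a bounded error,
\[
\Psi(y):=\sup\ \PP\big[\,|v^S-v^{S'}|>y\,\|S-S'\|_\infty\big],\qquad y\ge0 .
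\]
The supremum runs over all filtered spaces and all prices with $0<\|S-S'\|_\infty<\infty$.

\begin{theorem}\label{SemiThm}
Let $1\le p\le\infty$.
\begin{enumerate}
\item[\rm(a)] For all $\lambda,\gamma\ge0$, we have $L_p<\infty$ if and only if $\theta<\kappa$.
\item[\rm(b)] If $\lambda=0$ and $\theta<\kappa$, then
\[
\frac{1+\theta^2}{a-b\theta^2}\le L_p\le\frac{1+\theta/\kappa}{a-b\theta^2}<\frac2{a-b\theta^2}.
\]
\item[\rm(c)] If $\lambda=0$ and $a<b$, then
\[
\frac12\Big(1+\frac{b-a}2\,y\Big)^{-p_+}\le\Psi(y)\le\frac{4eb}a\Big(1+(\sqrt{ab}-a)\,y\Big)^{-p_+}.
\]
If $\lambda=0$ and $a=b$, then $\frac12e^{-2ay}\le\Psi(y)\le4e\cdot e^{-2ay}$.
\end{enumerate}
\end{theorem}

For linear impact, this measures how well errors average out in the formula of \citet[Corollary~2]{Schied}.

\begin{corollary}\label{LinearCor}
Let $f(v)=\eta v^2$ and $\lambda=0$. Then $L_1=L_\infty=\infty$, and
\[
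\frac{p^*-1}{4\eta}\le L_p\le\frac{p^*}{4\eta}\qquad\text{for }1<p<\infty,\quad p^*:=\max\Big\{p,\frac p{p-1}\Big\}.
\]
If $S$ differs from a martingale price by at most $h>0$, the expected fraction of time during which the optimal sell program buys satisfies
\[
\PP[\,v^S<0\,]\le4e\cdot\exp\Big(-\frac{4\eta X}{hT}\Big).
\]
For every $h>0$ there is such a price for which the reverse inequality holds with $1/2$ in place of $4e$.
\end{corollary}

Prohibiting purchases corresponds formally to $b=\infty$, where the interval \eqref{RangeEq} collapses to a point. The next result confirms this.

\begin{proposition}\label{NoBuyProp}
Let $f(v)=\eta v^2$ and $\lambda=0$, and admit only rates $v\ge0$. Then the constant in \eqref{LipEq} is finite for $p=2$ and infinite for every other $p\in[1,\infty]$.
\end{proposition}

\begin{remark}[The role of randomness]
With a trivial filtration and $\lambda=0$, the martingale in \eqref{FOCEq} is a constant. The fuel constraint then gives $|v^S-v^{S'}|\le a^{-1}(|S-S'|+\frac ba\|S-S'\|_1)$, so \eqref{LipEq} holds for every $p$. The thresholds above are therefore caused by the arrival of information during the execution.\hfill$\diamondsuit$
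\end{remark}

\begin{remark}[What is not covered]
Power-law costs other than $\eta v^2$ violate \eqref{abEq}. The martingales that we construct for general $f$ may take negative values, as is permitted in \cite{Schied}. For positive martingales we prove sharpness only in the case stated in Theorem~\ref{MartThm}. Finally, our bounds on $L_p$ do not give its exact value for $p\ne2$.\hfill$\diamondsuit$
\end{remark}

\section{Heuristic derivation of the critical exponent}\label{HeuristicSec}

This section motivates the proofs and is not used in them. Take $T=1$ and $\lambda=0$, and put $\tau=1-t$. A small perturbation of an optimal strategy solves a problem with linear impact and random coefficient $k_t=f''(v_t)\in[a,b]$. Suppose that an early price error has left the trader with an extra unit of inventory. By \eqref{FOCEq}, it will be sold at a rate $V$ for which $kV$ is a martingale.

If trading is expensive now and likely to become cheap, the trader postpones the sale. So let $k$ drop from $b$ to $a$ at a random time with hazard rate $\ell/\tau$, and try the extra inventory $\tau^r$ before the drop. Then $kV=br\tau^{r-1}$ before the drop. After it, the remainder is sold at constant speed, so $kV$ jumps to $a\tau^{r-1}$. The martingale condition reads
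\[
(1-r)\,br=\ell\,(br-a).
\]
Rates of order $\tau^{r-1}$ occur on a set of $\PP$-measure of order $\tau^{1+\ell}$. The tail index of $V$ is therefore
\[
\frac{1+\ell}{1-r}=\frac1{1-r}+\frac r{r-\kappa^2},\qquad \kappa^2<r<1 .
\]
The minimum is attained at $r=\kappa$ and equals $p_+$. At the minimum $\ell=1$, so the time of the drop is uniformly distributed.

To see why nothing worse should happen, let $U$ be the extra inventory divided by the remaining time, and let $N$ be the martingale. Over a short interval, the fuel constraint splits $U$ into the current rate and the next value of $U$, without affecting $N$. New information splits $N$ into its possible next values, without affecting $U$. Each step preserves the mean and moves one coordinate only. Burkholder's separately concave functions were designed for exactly such dynamics.

\section{Proofs}\label{ProofsSec}

We write $(IZ)_t=\int_0^tZ_s\,ds$, so that $\|IZ\|_p\le T\|Z\|_p$. Let
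\[
\cR=\{V\in\cH:(IV)_T=0\}
\]
be the closed subspace of round trips. The inventory of $V\in\cR$ is $\xi=-IV$. Fubini's theorem gives
\begin{equation}\label{FubiniEq}
\EE[(IZ)V]=\EE[Z\xi]\qquad\text{for }Z\in\cH,\ V\in\cR.
\end{equation}
Let $\cN$ consist of the elements of $\cH$ that coincide $\PP$-a.e.\ with a martingale on $[0,T)$.

\bigskip\noindent{\bf Proof of Proposition \ref{FOCProp}:}
The functional $J_S$ is continuous, differentiable and strongly convex on the closed affine space $X/T+\cR$. It thus has a unique minimizer. By \eqref{FubiniEq}, the minimizer is characterized by the orthogonality of \eqref{FOCEq} to $\cR$. It remains to show that $\cR^\perp=\cN$.

Let $N\in\cN$ and $u<T$. For $V\in\cR$ we have $\bE\int_0^TN_{t\wedge u}V_t\,dt=\bE[N_u(IV)_T]=0$. Since $\bE[(N_t-N_u)^2]\le\bE[N_t^2]$ for $t\ge u$, the stopped martingales converge to $N$ in $\cH$ as $u\uparrow T$. Hence $N\perp\cR$.

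Conversely, let $N\perp\cR$. Any $Z\in\cH$ supported in $[0,u)$ can be completed to a round trip by a constant rate on $[u,T]$. Testing with these round trips shows that $N_t=\bE[(T-u)^{-1}\int_u^TN_s\,ds\,|\,\cF_t]$ a.e.\ on $[0,u)\times\Omega$. The right-continuous versions of these martingales are consistent in $u$, so $N\in\cN$.\qed

\bigskip

We next reduce the problem to a linear one. A \emph{coefficient} is a progressive process $k$ with values in $[a,b]$. For $Y\in\cH$, the Riesz representation theorem yields a unique $V=G_kY\in\cR$ such that
\begin{equation}\label{WeakEq}
\EE[kVV'+\mu\xi\xi']=\EE[YV']\qquad\text{for all }V'\in\cR,
\end{equation}
where $\xi$ and $\xi'$ are the inventories of $V$ and $V'$. An equivalent condition is
\begin{equation}\label{LinearFOCEq}
kV+\mu I\xi-Y\in\cN .
\end{equation}
The operator $G_k$ is symmetric on $\cH$, has norm at most $1/a$, and vanishes on $\cN$. By \eqref{LinearFOCEq}, two coefficients satisfy $G_{k'}Y-G_kY=G_{k'}((k-k')G_kY)$. Hence
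\begin{equation}\label{ResolventEq}
\|G_{k'}Y-G_kY\|_2\le a^{-1}\|(k-k')G_kY\|_2 .
\end{equation}
Subtracting the first-order conditions for two prices gives
\begin{equation}\label{DifferenceEq}
v^{S'}-v^S=G_k(Z-\lambda IZ),\qquad Z=S'-S,\quad k=\frac{f'(v^{S'})-f'(v^S)}{v^{S'}-v^S}.
\end{equation}
Where the two rates agree, $k$ can be given any value in $[a,b]$.

Let $\Gamma_p(k)$ be the supremum of $\|G_kY\|_p$ over bounded $Y\in\cH$ with $\|Y\|_p\le1$. By truncation and Fatou's lemma, $\|G_kY\|_p\le\Gamma_p(k)\|Y\|_p$ for all $Y\in\cH$. By symmetry,
\begin{equation}\label{DualEq}
\Gamma_p(k)=\Gamma_{p'}(k),\qquad 1/p+1/p'=1 .
\end{equation}
Note that $p$ and $p'$ have the same $\theta$.

The following form of Jensen's inequality links the fuel constraint to Burkholder's method.

\begin{lemma}\label{JensenLemma}
Let $B:\bR^2\to\bR$ be concave in each variable, and suppose that $|B(z)-B(z')|\le C(1+|z|+|z'|)|z-z'|$. Then $\EE[B(V,N)]\le B(0,N_0)$ for all $V\in\cR$ and $N\in\cN$.
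\end{lemma}

\begin{proof}
The left-hand side is continuous in $L^2(\PP)$. After stopping $N$ at some $u<T$, we may thus assume that it is a square-integrable martingale on $[0,T]$. Put $t_j=jT/n$. Let $V_j$ be the time average of $V$ over $[t_{j-1},t_j]$ and $U_j$ its time average over $[t_j,T]$, with $U_n:=0$. Since $V$ is a round trip, $U_0=0$ and $U_j$ is $\cF_{t_j}$-measurable. Moreover, $(n-j+1)U_{j-1}=V_j+(n-j)U_j$. Concavity in the first variable and then in the second gives
\begin{align*}
\bE[B(V_j,N_{t_j})]+(n-j)\,\bE[B(U_j,N_{t_j})]&\le(n-j+1)\,\bE[B(U_{j-1},N_{t_j})]\\
&\le(n-j+1)\,\bE[B(U_{j-1},N_{t_{j-1}})].
\end{align*}
Summing over $j$ yields $\frac1n\sum_{j=1}^n\bE[B(V_j,N_{t_j})]\le B(0,N_0)$. The step processes with values $(V_j,N_{t_j})$ on $[t_{j-1},t_j)$ converge to $(V,N)$ in $L^2(\PP)$, and the claim follows.
\end{proof}

\begin{lemma}\label{UpperLemma}
Let $k$ be a coefficient, $Y\in\cH$, $V=G_kY$ and $\xi=-IV$.
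\begin{enumerate}
\item[\rm(a)] For $2\le p<\infty$ we have $\|\xi\|_p\le\frac{pT}{2a}\|Y\|_p$.
\item[\rm(b)] If $\theta<\kappa$, then $\Gamma_p(k)\le\big(1+\frac{\mu p^*T^2}{2a}\big)\big/\big(a-\theta\sqrt{ab}\big)$.
\item[\rm(c)] If $\mu=0$ and $|Y|\le1$, then $\PP[|V|>y]$ satisfies the upper bounds in Theorem~\ref{SemiThm}\,{\rm(c)}.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use a Moser-type test function. Let $\xi_M=|\xi|\wedge M$. The rate $V'=\xi_M^{p-2}V$ is a round trip, because its inventory is $\xi'=\int_0^\xi(|y|\wedge M)^{p-2}dy$. Since $\xi\xi'\ge0$, equation \eqref{WeakEq} and the Cauchy--Schwarz inequality give $a^2\EE[V^2\xi_M^{p-2}]\le\EE[Y^2\xi_M^{p-2}]$. The process $\xi_M^{p/2}$ starts at zero, and its derivative is bounded in absolute value by $\frac p2\xi_M^{p/2-1}|V|$. Therefore
\[
\|\xi_M\|_p^p\le\Big(\frac{pT}2\Big)^2\EE[V^2\xi_M^{p-2}]\le\Big(\frac{pT}{2a}\Big)^2\|Y\|_p^2\,\|\xi_M\|_p^{p-2}.
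\]
Now let $M\uparrow\infty$.

\medskip
(b) By \eqref{DualEq} we may assume that $2\le p<\infty$. Suppose first that $\mu=0$. For $(v,n)\in\bR^2$ and $z\ge0$, define
\[
R=\frac{|v+n|+|v-n|}2=|v|\vee|n|,\qquad W=\frac{|v+n|-|v-n|}2,\qquad B_z=(R-z)^+(W-z).
\]
The function $B_z$ is Burkholder's, in rotated coordinates. We check that it is separately concave. The product
\[
Q:=(R-z)(W-z)=\min\{(v-z)(n-z),\,(v+z)(n+z)\}
\]
is concave in $v$. If $|n|>z$, then $B_z=Q$. If $|n|\le z$, then $W\le z$, and so $B_z=Q\wedge0$. Hence $B_z$ is concave in $v$, and by symmetry in $n$. It satisfies the growth condition of Lemma~\ref{JensenLemma}, and $B_z(0,n)\le0$.

Put $c=\sqrt{ab}$ and $N=kV-Y\in\cN$. From now on $R$ and $W$ are evaluated at $(cV,N)$. Let
\[
D_+=|cV+N|=|(c+k)V-Y|,\qquad D_-=|cV-N|=|(c-k)V+Y| .
\]
Since $|c-k|\le\frac{1-\kappa}{1+\kappa}(c+k)$, we have $(1+\kappa)D_-\le(1-\kappa)D_++2|Y|$. This says that $W\ge\kappa R-|Y|$. Lemma~\ref{JensenLemma} therefore gives
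\begin{equation}\label{KeyEq}
\EE\big[(R-z)^+(\kappa R-|Y|-z)\big]\le0\qquad\text{for all }z\ge0.
\end{equation}
Taking $z=0$ shows that $\|R\|_2\le\|Y\|_2/\kappa$. For $p>2$, let
\[
m_M=(p-1)(p-2)\int_0^Mz^{p-3}(R-z)^+\,dz .
\]
Then $m_M\le C_MR$, and $m_M\uparrow R^{p-1}$ as $M\uparrow\infty$. The mean of $z$ under the weight $z^{p-3}(R-z)^+$ on $[0,\infty)$ is $\theta R$, and restricting to $[0,M]$ can only lower it. Integrating \eqref{KeyEq} against $z^{p-3}dz$ over $[0,M]$ thus yields
\[
(\kappa-\theta)\,\EE[m_MR]\le\EE[m_M|Y|]\le\|Y\|_p\,\EE[m_MR]^{1/p'} .
\]
In the last step we used $m_M^{p'}\le m_MR$. Since $\EE[m_MR]<\infty$, we may divide and let $M\uparrow\infty$. For all $2\le p<p_+$ we obtain
\[
c\|V\|_p\le\|R\|_p\le\frac{\|Y\|_p}{\kappa-\theta},
\]
which is the assertion because $c\kappa=a$. If $\mu>0$, then $V$ solves the problem with $\mu=0$ and right-hand side $Y-\mu I\xi$. So the general case follows from (a).

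\medskip
(c) Let $H(z)=\EE[((R-z)^+)^2]$, $\phi(z)=1+(1-\kappa)z$ and $\Lambda(z)=\int_0^zds/\phi(s)$. Inequality \eqref{KeyEq} implies $2\kappa H\le-\phi H'$. Since $H(0)\le\kappa^{-2}$, we get $H\le\kappa^{-2}e^{-2\kappa\Lambda}$.

Given $z\ge0$, put $z'=z-\phi(z)/2$. If $z'\ge0$, then $\phi(z')=\frac{1+\kappa}2\phi(z)$, and so $\Lambda(z)-\Lambda(z')\le1/(1+\kappa)$. Using $\phi=e^{(1-\kappa)\Lambda}$, we find
\[
\PP[R>z]\le\frac{4H(z')}{\phi(z)^2}\le\frac{4e}{\kappa^2}\,e^{-2\Lambda(z)}.
\]
If $z'<0$, then $\Lambda(z)\le z<1$, and the right-hand side exceeds one. Finally, $e^{-2\Lambda(z)}$ equals $\phi(z)^{-p_+}$ for $\kappa<1$ and $e^{-2z}$ for $\kappa=1$. Take $z=cy$.
\end{proof}

For the lower bounds, let $\rho$ be uniformly distributed on $(0,T)$ and let $(\cG_t)$ be the augmented filtration generated by $1_{\{\rho\le t\}}$. Put $\tau_t=1-t/T$ and $w_t=\tau_{t\wedge\rho}$. For $r>0$, define the following processes.
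\[
\begin{array}{c|cccccc}
&k^*&\Sigma&V^r&N^r&\wt V&\wt N\\ \hline
t<\rho&b&-1&rw^{r-1}&w^{r-1}&1+\log w&\log w\\
t\ge\rho&a&1&w^{r-1}&rw^{r-1}&\log w&1+\log w
\end{array}
\]
On each of the sets $\{t<\rho\}$ and $\{t\ge\rho\}$, the law of $w$ under $\PP$ is $w\,dw$ on $(0,1)$. In particular, all these processes belong to $\cH$. Direct integration shows that $V^r-1$ and $\wt V$ are round trips with bounded inventories. Given $\rho>t$, the variable $\tau_\rho$ is uniform on $(0,\tau_t)$, and hence $N^r$ and $\wt N$ are martingales. For $2\le p<\infty$,
\begin{equation}\label{MomentEq}
\|V^r\|_p^p=\frac{1+r^p}{p(r-\theta)}\quad\text{if }r>\theta,\qquad\|V^r\|_p=\infty\quad\text{if }r\le\theta .
\end{equation}
We also have the pointwise identities
\begin{equation}\label{IdentityEq}
k^*V^r-(b+d_r)\,rN^r=d_r\Sigma V^r,\quad d_r:=\frac{a-br^2}{1+r^2},\qquad\text{and}\qquad\wt V-\wt N=-\Sigma .
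\end{equation}
Write $G=G_{k^*}$ for the solution operator in the filtration $(\cG_t)$. The next lemma shows that $G$ can be approximated by difference quotients of the nonlinear problem, whatever the function $f$.

\begin{lemma}\label{RealizationLemma}
Let $Z$ be a bounded, c\`adl\`ag, $(\cG_t)$-adapted process of finite variation, and let $V=G(Z-\lambda IZ)$. There are enlargements of $(\cG_t)$, bounded prices $S^n$ for them, and constants $h_n>0$ such that
\[
\big\|h_n^{-1}\big(v^{S^n+h_nZ}-v^{S^n}\big)-V\big\|_2\longrightarrow0 .
\]
If $\lambda>0$, the $S^n$ can be chosen to be martingales. If in addition $\gamma=0$, $Z=1$ and $f$ is given by \eqref{TwoSlopeEq}, they can be chosen to be strictly positive martingales.
\end{lemma}

\begin{proof}
\emph{Step 1: Reduction.} We will only enlarge $(\cG_t)$ by randomness that is independent of $\rho$. Then $(\cG_t)$-martingales remain martingales, and $V$ still solves \eqref{LinearFOCEq}. It suffices to find, for each small $\delta>0$, a bounded price $S$ and a progressive set $E$ such that
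\begin{equation}\label{TargetEq}
\PP[E^c]\le2\delta,\qquad f''(v^S)\text{ exists on }E,\qquad|f''(v^S)-k^*|\le\delta\text{ on }E.
\end{equation}
Indeed, by \eqref{DifferenceEq} we have $h^{-1}(v^{S+hZ}-v^S)=G_{k^h}(Z-\lambda IZ)$, where $k^h$ is a difference quotient of $f'$. Where the two rates agree on $E$, set $k^h=f''(v^S)$. As $h\downarrow0$, we have $v^{S+hZ}\to v^S$ in $\cH$, and so $k^h\to f''(v^S)$ in measure on $E$. By \eqref{ResolventEq},
\[
\limsup_{h\downarrow0}\big\|h^{-1}(v^{S+hZ}-v^S)-V\big\|_2\le a^{-1}\big(\delta\|V\|_2+b\|V1_{E^c}\|_2\big),
\]
and the right-hand side tends to zero with $\delta$.

\medskip
\emph{Step 2: The case $\lambda=0$.} The numbers $a$ and $b$ are the essential infimum and supremum of $f''$. We can thus choose points $v_a,v_b$ at which $f'$ is differentiable, with $f''(v_a)\le a+\delta$ and $f''(v_b)\ge b-\delta$. Put $u=(1-\delta)T$. On $[0,u)$, trade at rate $v_b$ before $\rho$ and at rate $v_a$ from $\rho$ on. Close the position at a constant rate on $[u,T]$. By Proposition~\ref{FOCProp}, this strategy is optimal for $S=f'(v)$. So \eqref{TargetEq} holds with $E=\{t<u\}$.

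\medskip
\emph{Step 3: Martingales for $\lambda>0$.} Keep $v_a,v_b,u$, and put $\pi_a=f'(v_a)$ and $\pi_b=f'(v_b)$. We will follow the same strategy as in Step~2 and restore the martingale property by one rare jump.

When the price is frozen at a level $\sigma$, the first-order condition for the marginal cost $P=f'(v)$ is
\begin{equation}\label{FrozenEq}
\dot P=-\lambda\sigma-\mu x,\qquad\dot x=-(f')^{-1}(P).
\end{equation}
Start this system at a time $t\le u$ from $(x,P)=(y,q)$. Consider two solutions with data $(q,\sigma)$ and $(\tilde q,\tilde\sigma)$ and the same $(t,y)$. Their differences $\Delta=P-\tilde P$ and $D=\tilde x-x$ satisfy
\[
\dot\Delta=-\lambda(\sigma-\tilde\sigma)+\mu D,\qquad\dot D=\ell\Delta,\qquad D(t)=0,
\]
for a function $\ell$ with values in $[1/b,1/a]$. It follows that
\[
D(T)=A_1(q-\tilde q)-A_2\lambda(\sigma-\tilde\sigma),\qquad0\le A_1\le C,\quad A_2\ge\frac{(T-u)^2}{2b},
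\]
where $C$ depends only on $a,\mu,T$. Hence there is exactly one price level $\sigma=\chi(t,y,q)$ for which $x(T)=0$. The function $\chi$ is continuous, and it is Lipschitz in $q$ uniformly in $t\le u$ and $y$.

Let $\zeta$ be an independent exponential time with rate $\eps=\delta/T$, and add it to the filtration as a stopping time. For $0\le r\le t\le u$, put $y_r(t)=X-v_br-v_a(t-r)$ and $y(t)=X-v_bt$. Solve backwards on $[r,u]$ the equation
\begin{gather*}
\dot\sigma_r=-\eps\big(\chi(t,y_r,q_r)-\sigma_r\big),\qquad\sigma_r(u)=\chi(u,y_r(u),\pi_a),\\
\text{where}\quad q_r=\pi_a-\frac{\lambda\sigma_r+\mu y_r}\eps .
\end{gather*}
Then solve backwards on $[0,u]$ the equation
\begin{gather*}
\dot\sigma=-\eps\big(\chi(t,y,q)-\sigma\big)-\frac{\sigma_t(t)-\sigma}{T-t},\qquad\sigma(u)=\chi(u,y(u),\pi_b),\\
\text{where}\quad q=\pi_b-\frac1\eps\Big(\lambda\sigma+\mu y+\frac{\pi_a-\pi_b}{T-t}\Big).
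\end{gather*}
Both equations are globally Lipschitz in the unknown. Their solutions exist and are bounded, and $\sigma_r(t)$ is continuous in $(r,t)$.

For $t<\zeta\wedge u$, set $(S_t,v_t)=(\sigma(t),v_b)$ if $t<\rho$, and $(S_t,v_t)=(\sigma_\rho(t),v_a)$ if $t\ge\rho$. If $\zeta<u$, let $P=f'(v)$ jump at time $\zeta$ to $q(\zeta)$ or $q_\rho(\zeta)$, respectively, and let $S$ jump to $\chi(\zeta,x_\zeta,P_\zeta)$. If $\zeta\ge u$, there is no jump at $u$, and the terminal conditions ensure that $S_u=\chi(u,x_u,P_u)$. From $\zeta\wedge u$ on, freeze the price and follow \eqref{FrozenEq}. Then $x_T=0$, and all processes are bounded.

The times $\rho$ and $\zeta$ have intensities $1/(T-t)$ and $\eps$. The two differential equations say that the compensated drift of $S$ vanishes before $\zeta\wedge u$. The definitions of $q$ and $q_r$ say the same for $P+I(\lambda S+\mu x)$. Both processes are constant afterwards, so both are martingales. Proposition~\ref{FOCProp} gives $v=v^S$, and \eqref{TargetEq} holds with $E=\{t<\zeta\wedge u\}$.

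\medskip
\emph{Step 4: Positive martingales.} Let $\gamma=0$ and let $f$ be as in \eqref{TwoSlopeEq}. Subtract $\bar v$ from all rates, and rescale time, rates and prices. Since $\mu=0$, this reduces condition \eqref{FOCEq} to the case $T=X=1$ and $f'(v)=bv^+-av^-$, with a new $\lambda>0$. Let $\delta<1/2$.

Consider first an auxiliary model in which the price equals $s\ge0$ on $[0,\delta)$. At time $\delta$ it jumps to $s/\delta$ with probability $\delta$ and to $0$ otherwise, and then it stays constant. The optimal marginal cost $P=f'(v)$ is affine with slope $-\lambda S$ on $[0,\delta)$ and on $[\delta,1)$, and $P_{\delta-}=\bE[P_\delta]$. Its initial value $\Pi(s)$ is continuous in $s$ by \eqref{DifferenceEq}, and $\Pi(0)=b$. We claim that
\begin{equation}\label{ClaimEq}
x_\delta\ge0\quad\Longrightarrow\quad\Pi(s)\ge0\ \text{ and }\ \Pi(s)+\lambda s\le7b/\delta .
\end{equation}
Suppose that $x_\delta\ge0$. Since $v$ is nonincreasing on $[0,\delta)$, we have $P_{\delta-}\le b/\delta$. Since $P\ge bv$, the time average of $P$ over $[\delta,1)$ is nonnegative in both scenarios. This gives $P_\delta\ge\lambda S_\delta(1-\delta)/2$, and hence $P_{\delta-}\ge\lambda s/4$. Thus $\lambda s\le4b/\delta$ and $0\le\Pi(s)=P_{\delta-}+\lambda s\delta\le3b/\delta$, which proves \eqref{ClaimEq}.

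If $x_\delta<0$, the initial rate is positive, so $\Pi(s)\ge0$ holds for all $s$. Fix $m>2$ with $m^2>7/\delta$. By the intermediate value theorem, there is $s>0$ such that
\begin{equation}\label{MatchEq}
\Pi(s)+\frac{\lambda s}{m-1}=bm^2 .
\end{equation}
For this $s$, \eqref{ClaimEq} forces $x_\delta<0$. So the rate is negative on $[\delta,1)$ when the price has dropped to zero.

We now build the full model. Before $\rho$, set $x=\tau^m$, $v=m\tau^{m-1}$ and $S=s\tau^{m-2}/(m-1)$. At $\rho$, start an independent copy of the auxiliary model and its optimal strategy, with time scaled by $\tau_\rho$, rates by $\tau_\rho^{m-1}$ and prices by $\tau_\rho^{m-2}$. Up to and including time $\rho$, the price is a multiple of $N^{m-1}$. Hence $S$ is a bounded nonnegative martingale. Before $\rho$, the compensated drift of $f'(v)+\lambda IS$ is
\[
\tau^{m-2}\Big(-bm(m-1)+\big(\Pi(s)-bm\big)+\frac{\lambda s}{m-1}\Big),
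\]
which vanishes by \eqref{MatchEq}. After $\rho$ this process is a martingale by construction. Thus $v=v^S$.

The rate is positive before $\rho$. After $\rho$ it is negative outside a set of $\PP$-measure at most $2\delta$. This gives \eqref{TargetEq}. On $E$, the function $f'$ is affine near $v^S$. Step~1 therefore also applies to the pair $S+h$, $S+2h$, and these prices are strictly positive.
\end{proof}

\bigskip\noindent{\bf Proof of Theorem \ref{SemiThm}:}
Finiteness in (a) and the upper bounds in (b) and (c) follow from \eqref{DifferenceEq} and Lemma~\ref{UpperLemma}. For (b), note that $(a-\theta\sqrt{ab})(1+\theta/\kappa)=a-b\theta^2$.

For the lower bounds, Lemma~\ref{RealizationLemma} and Fatou's lemma give $\|G(Z-\lambda IZ)\|_p\le L_p\|Z\|_p$ for bounded adapted step processes $Z$. Every bounded $Z\in\cH$ is a limit in measure of such processes with the same bound, so the inequality extends to it. The equation $Z-\lambda IZ=Y$ is solved by $Z_t=Y_t+\lambda\int_0^te^{\lambda(t-s)}Y_s\,ds$, and $\|Z\|_p\le e^{\lambda T}\|Y\|_p$. Hence
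\[
L_p\ge e^{-\lambda T}\,\Gamma_p(k^*).
\]
By \eqref{DualEq} it suffices to bound $\Gamma_p(k^*)$ from below for $p\ge2$.

(a) Let $\theta\ge\kappa$. Suppose that $a<b$, and let $\xi$ be the inventory of $V^\kappa-1$. Since $d_\kappa=0$, \eqref{IdentityEq} gives $V^\kappa-1=G(-k^*+\mu I\xi)$. The argument of $G$ is bounded, while $V^\kappa\notin L^p$ by \eqref{MomentEq}. If $a=b$, then $p=\infty$. In this case $\wt V=G(-a\Sigma+\mu I\xi)$, where $\xi$ is now the inventory of $\wt V$. Again the argument is bounded, while $\wt V$ is not. In both cases $\Gamma_p(k^*)=\infty$.

(b) Here $\mu=0$. For $\theta<r<\kappa$, \eqref{IdentityEq} gives $V^r-1=G(d_r\Sigma V^r-k^*)$, and so
\[
\Gamma_p(k^*)\ge\frac{\|V^r\|_p-1}{d_r\|V^r\|_p+b}.
\]
Let $r\downarrow\theta$. By \eqref{MomentEq}, the right-hand side tends to $1/d_\theta=(1+\theta^2)/(a-b\theta^2)$.

(c) Lemma~\ref{RealizationLemma} with $Z=\Sigma$ shows that $\Psi(y)\ge\PP[G\Sigma>y]$. If $a<b$, we use $k^*=\frac{a+b}2-\frac{b-a}2\Sigma$, $G1=0$ and $Gk^*=1-V^\kappa$ to obtain $G\Sigma=2(V^\kappa-1)/(b-a)$. If $a=b$, then $G\Sigma=-\wt V/a$. In either case the asserted bound follows from $\PP[t\ge\rho,\ w<w_0]=w_0^2/2$ for $0\le w_0\le1$.\qed

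\bigskip\noindent{\bf Proof of Theorem \ref{MartThm}:}
For $2\le p<p_+$, finiteness follows from Theorem~\ref{SemiThm}. Let $1<p<2$, and suppose that $Z=S'-S$ in \eqref{DifferenceEq} is a martingale. For bounded $Y'\in\cH$, let $\xi'$ be the inventory of $G_kY'$. The symmetry of $G_k$, the relation $Z\perp\cR$ and \eqref{FubiniEq} give
\[
\EE[(v^{S'}-v^S)Y']=-\lambda\,\EE[Z\xi'] .
\]
Lemma~\ref{UpperLemma}\,(a) now yields $L_p^{\rm m}\le\lambda p'T/(2a)$.

For the converse, we apply Lemma~\ref{RealizationLemma} with $Z=1$. By Fatou's lemma, it is enough to show that $V=G(1-\lambda t)$ does not belong to $L^{p_+}$. We construct $V$ from the condition that $k^*V+\mu I\xi+\lambda t$ be a martingale. Write $s=T-t$ and $\omega=\sqrt{\mu/a}$.

After $\rho$, the inventory solves $a\ddot\xi=\mu\xi+\lambda$ with $\xi_T=0$. If the switch occurs with remaining time $s$ and inventory $y$, then at that moment $aV=A(s)y+D(s)$, where
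\[
A(s)=a\omega\coth(\omega s),\qquad D(s)=\frac\lambda\omega\tanh\frac{\omega s}2 .
\]
For $\mu=0$ these are read as $a/s$ and $\lambda s/2$. Before $\rho$, let $\xi_t=y(s)$, so that $V_t=y'(s)$. The martingale condition is
\[
-by''+\frac{Ay+D-by'}s+\mu y+\lambda=0 .
\]
Equivalently,
\begin{equation}\label{FrobeniusEq}
s(sy')'=q(s)y+g(s),\qquad q=\frac{sA+\mu s^2}b,\quad g=\frac{sD+\lambda s^2}b .
\end{equation}
The functions $q$ and $g$ are even and analytic, and they are positive on $(0,T]$. Moreover, $q(0)=\kappa^2$ and $g(s)=\frac{3\lambda}{2b}s^2+O(s^4)$. Since $0<\kappa<1$, the Frobenius method gives a solution $y_0=s^\kappa(1+O(s^2))$ of the homogeneous equation and a solution
\[
y_1=\frac{3\lambda}{2b(4-\kappa^2)}\,s^2\big(1+O(s^2)\big)
\]
of \eqref{FrobeniusEq}. Both expansions can be differentiated term by term. The equation shows that $sy_i'$ increases as long as $y_i>0$, so both solutions are positive on $(0,T]$.

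Put $y=y_1-Cy_0$ with $C=y_1(T)/y_0(T)>0$. Then $\xi_0=y(T)=0$. The resulting rate is bounded by a multiple of $w^{\kappa-1}$, so it belongs to $\cR$. It satisfies \eqref{LinearFOCEq} and hence equals $V$. On $\{t<\rho\}$ we have $V\sim-C\kappa s^{\kappa-1}$ as $s\downarrow0$. Since $w=s/T$ has law $w\,dw$ on this set and $(\kappa-1)p_+=-2$, it follows that $\|V\|_{p_+}=\infty$.\qed

\bigskip\noindent{\bf Proof of Corollary \ref{LiquidityCor}:}
The proof of Proposition~\ref{FOCProp} also applies to the cost $\eta_tv^2$. With $k=2\eta_\cdot$, subtracting the first-order conditions gives $v^*-v^{\rm GS}=G_k(2(\bar\eta-\eta_\cdot)v^{\rm GS})$. The estimate follows from Lemma~\ref{UpperLemma}\,(b) with $a=2\eta_-$ and $b=2\eta_+$. In the example, $k=k^*$, and $k^*V^\kappa=b\kappa N^\kappa$ is a martingale. Hence $v^*=(X/T)V^\kappa$, and \eqref{MomentEq} applies.\qed

\bigskip\noindent{\bf Proof of Corollary \ref{LinearCor}:}
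Take $a=b=2\eta$ in Theorem~\ref{SemiThm}. Since $\theta=1-2/p^*$, the two bounds in (b) are $(p^*-1+\frac1{p^*-1})/(4\eta)$ and $p^*/(4\eta)$. For a martingale price the optimal rate is $X/T$, so (c) with $y=X/(hT)$ gives the upper bound on $\PP[v^S<0]$. For $S=-h\Sigma$ we have $v^S=X/T+h\wt V/(2\eta)$, which gives the lower bound.\qed

\bigskip\noindent{\bf Proof of Proposition \ref{NoBuyProp}:}
The optimal rate is the projection of $S/(2\eta)$ onto a closed convex subset of $\cH$. This gives \eqref{LipEq} for $p=2$ with constant $1/(2\eta)$.

For $p\ne2$, rescale time so that $T=1$. Fix $0<\delta<1/2$ and $s_1,s_2\in[0,\eta X]$. The only randomness is an event $A$ of probability $\delta$, which is revealed at time $1/2$. Put
\[
y=\frac{4\eta X-s_1+\delta s_2}{\eta(10-4\delta)}\in(0,X),
\]
and define $S$, $v$ and $N$ as follows.
\[
\begin{array}{c|ccc}
&S&v&N\\ \hline
{[0,\frac12)}\times\Omega&s_1&2(X-y)&4\eta(X-y)-s_1\\[2pt]
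{[\frac12,1]}\times A^c&0&2y&4\eta y\\[2pt]
{[\frac12,1-\delta)}\times A&-2\eta X/\delta&0&2\eta y/\delta-s_2\\[2pt]
{[1-\delta,1]}\times A&s_2&y/\delta&2\eta y/\delta-s_2
\end{array}
\]
The choice of $y$ makes $N$ a martingale. We have $2\eta v-S\ge N$, with equality where $v>0$. For every admissible $v'\ge0$, therefore, $\EE[(2\eta v-S)(v'-v)]\ge\EE[N(v'-v)]=0$. So $v$ is optimal.

Changing $s_1$ by $h$ changes the price by at most $h$. It changes the rate by at least $h/(10\eta\delta)$ on a set of $\PP$-measure $\delta^2$. Changing $s_2$ by $h$ changes the price by $h\delta^{2/p}$ in $L^p$, and it changes the rate by at least $h\delta/(10\eta)$ in $L^1$. The constant in \eqref{LipEq} is thus at least $\delta^{-|1-2/p|}/(10\eta)$. Now let $\delta\downarrow0$.\qed

\end{document}
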